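# An odd-root law for dissipation in partially controlled reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every reaction is controlled, the minimum dissipation needed to change the probability distribution of a reaction network in time $\tau$ falls as $1/\tau$. We study finite Markov networks in which only $m$ reactions, with rates bounded by $C$, can be controlled, while the rest keep constant rates. Suppose that the network must be able to reach, at time $\tau$ and from a common start, any one of $M$ distinguishable targets, and let $n=\lceil (M-1)/m\rceil$. We prove that for $C\tau\ge1$ the most expensive target costs at least $(C\tau)^{-1/(2n-1)}$, up to a factor that depends only on $n$ and the accuracy. This holds for any number of states and any uncontrolled rates, with or without detailed balance. For fixed $m$, $M$ and accuracy, tree networks with rates tuned to $\tau$ attain this order, so the optimal exponents are $1,\frac13,\frac15,\dots$. For small changes of a given equilibrium network, we compute the cost that remains as $\tau\to\infty$, provided that the controlled reactions reach every relaxation mode. For generic equilibrium distributions, a matching condition identifies the sets of reactions that make this cost small in every direction.

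---

A cell regulates a biochemical network through a few of its reactions. The others run at rates that it cannot change during the process. A theory of efficient regulation should say what this restriction costs and where the few controls should be placed.

The standard result of finite-time thermodynamics is that minimum dissipation falls as $1/\tau$, with a coefficient given by a squared thermodynamic length or transport distance [1–3]. For jump processes there are speed limits of the same form [4,5] and results on the optimal forces [6]. Zhang, Ouyang and Tu [7] assigned a capacity to each reaction and obtained the coefficient from a Kirchhoff circuit, with all reactions controlled. They left open the question of which reactions matter when only a few can be controlled.

Existing work on limited control answers other questions. Linear response restricts the metric to the accessible equilibria [2,8], and so does not cover targets outside that family. Following an arbitrary trajectory requires controlled links that span the network [9]. Protocol constraints can make free energy inaccessible [10], and one controlled link moves the steady state only along a line [11]. Network control theory relates the number of inputs to a quadratic input energy [12], which is not the entropy production. Fractional powers of $\tau$ have been found for autonomous cycles, where they come from the cost of the controller [13].

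Here we determine how the optimal exponent of $\tau$ depends on the number of controlled reactions. The lower bound holds for every finite network and every protocol, and suitably designed networks attain its order. We then address the placement of controls for small changes of a given equilibrium network. All proofs are in the Supplementary Materials (SM).

***The control problem with few reactions.*** Consider $N$ states joined by links. A link $\ell$ from $i$ to $j$ has one-way fluxes $a_\ell=P_ik_{ij}$ and $b_\ell=P_jk_{ji}$, current $J_\ell=a_\ell-b_\ell$, and entropy production rate
$$\sigma_\ell=(a_\ell-b_\ell)\ln(a_\ell/b_\ell).$$
The dissipation is $\Sigma=\int_0^\tau\sigma\,dt$, where $\sigma=\sum_\ell\sigma_\ell$ runs over all links and $k_BT=1$.

A set $F$ of $m\ge1$ links is *controlled*. Their rates may be any nonnegative measurable functions of time with $k_{ij}+k_{ji}\le C_\ell$. This includes the constraint of Ref. [7], and the protocols we construct satisfy it with equality. Let
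$$C=\max_i\sum_{\ell\in F,\ \ell\ni i}C_\ell .$$
The other links are *passive* and have arbitrary constant rates. The master equation is
$$\dot P=\mathsf KP+\mathsf DJ_F,\tag{1}$$
where $\mathsf K$ is the passive rate matrix, $\mathsf D$ is the $N\times m$ incidence matrix of $F$, and $J_F$ lists the controlled currents.

The same network must be able to take an initial distribution $\mu$ to each of the targets $\nu^1,\dots,\nu^M$, $M\ge2$, using a different protocol for each. Targets are imposed at time $\tau$ only. Their separation is
$$\Delta=\min\Big\{\Big\|\sum_yc_y\nu^y\Big\|_1:\ \sum_yc_y=0,\ \sum_y|c_y|=1\Big\}.$$
The main example is *selection with error* $\epsilon<1/2$. There are $M$ disjoint sets of states, and $\nu^y$ gives probability at least $1-\epsilon$ to the $y$th set. Testing against the function equal to $\operatorname{sign}c_y$ on the $y$th set gives $\Delta\ge1-2\epsilon$.

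***The odd-root bound.*** A heuristic example shows where a cube root comes from. Take a chain of three states with a controlled link of capacity $C$ followed by a passive link of rate $\lambda$. Filling the last state slowly costs about $1/(\lambda\tau)$. The middle state must then be reset in a time $s$ short enough that the passive link leaks little. This costs $1/(Cs)+\lambda s$, which is at best about $\sqrt{\lambda/C}$. The best $\lambda$ gives a total of order $(C\tau)^{-1/3}$. Our main result shows that no network can do better.

**Theorem 1.** *Take any finite network with $m$ controlled links. Suppose that $M$ targets with separation $\Delta$ can each be reached from $\mu$ in time $\tau$ with dissipation at most $\Sigma$. Then*
$$\Sigma\ \ge\ \frac{\Delta^2}{13\,n\,\max\{2,\ (C\tau)^{1/(2n-1)}\}},\qquad n=\Big\lceil\frac{M-1}{m}\Big\rceil.\tag{2}$$

Neither the number of states nor any passive rate appears in Eq. (2). Hidden states, fast passive reactions and chemically fueled cycles cannot evade it. For $n\ge2$ it exceeds any fixed multiple of $1/(C\tau)$ once $C\tau$ is large. Read in reverse, a budget $\Sigma<\Delta^2/(26n)$ requires
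$$C\tau\ \ge\ \big(\Delta^2/(13\,n\Sigma)\big)^{2n-1}.$$

The proof shows that a protocol of low dissipation stores only $m$ numbers during each interval of time scales whose ends differ by a factor of order $\Sigma^{-2}$. Only so many such intervals fit between $1/(C\Sigma)$ and $\tau$ (SM, Sec. I).

***Networks that attain the bound.*** Join a root state to $m$ ports by controlled links. Attach $n-1$ leaves to each port by passive links with geometrically decreasing rates. Each port first meets the initial values of its leaves, from the fastest to the slowest. It then writes the target values, from the slowest to the fastest. A hierarchy of time scales plays a related role in models of synaptic memory [14].

**Theorem 2.** *Fix $m,n\ge1$, $N=mn+1$ and $0<p\le1/N$. There is a constant $c=c(m,n,p)$ such that, whenever $C\tau\ge c$, some tree network with $N$ states and $m$ controlled links has the following property. Any distribution with entries at least $p$ can be driven exactly to any other such distribution in time $\tau$, with*
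$$\Sigma\le c\,(C\tau)^{-1/(2n-1)}.$$
*The passive rates depend on $C\tau$ and $\tau$, but not on the two distributions, and no rate exceeds $C$.*

Taking $p=\epsilon/N$ and combining the two theorems gives the exact exponent.

**Corollary.** *Fix $m\ge1$, $M\ge2$ and $0<\epsilon<1/2$. Let $\Sigma^*$ be the dissipation for the most expensive target in selection with error $\epsilon$, minimized over networks, initial distributions, output sets and protocols. As $C\tau\to\infty$,*
$$\Sigma^*\asymp(C\tau)^{-1/(2\lceil(M-1)/m\rceil-1)},\tag{3}$$
*with constants depending only on $m$, $M$ and $\epsilon$.*

The $1/\tau$ law thus survives exactly when $m\ge M-1$. A single controlled reaction can still select among any number of outputs with arbitrarily small dissipation. The exponent is then $1/3$ for three outputs, $1/5$ for four, and so on.

***The circuit of a given network.*** Equation (3) optimizes the network for each $\tau$. Now fix a connected network that starts in an equilibrium $\pi>0$, with $C_\ell=k_{ij}+k_{ji}>0$ on every link. Passive links keep their equilibrium rates. Each link has conductance
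$$g_\ell=C_\ell\,\frac{\pi_i\pi_j}{\pi_i+\pi_j}.$$
Work on functions of zero $\pi$-mean, with $\langle f,h\rangle=\sum_i\pi_if_ih_i$. Define self-adjoint operators by
$$\langle f,\Gamma_0f\rangle=\sum_{\ell\notin F}g_\ell(f_j-f_i)^2,\qquad \langle f,\Gamma_Ff\rangle=\sum_{\ell\in F}g_\ell(f_j-f_i)^2,$$
and let $\Gamma=\Gamma_0+\Gamma_F$. The choice of $F$ enters through
$$\Theta=\Gamma^{-1/2}\big(\Gamma^{1/2}\Gamma_0\Gamma^{1/2}\big)^{1/2}\Gamma^{-1/2},\qquad H=\frac{\Gamma^{-1}}{\tau}+\Theta.$$
The operator $\Theta$ is the matrix geometric mean of the passive conductance and the total resistance. It satisfies $\Theta\Gamma\Theta=\Gamma_0$ and $0\le\Theta\le1$.

If $\|\Theta\|=1$, some passive relaxation mode has equal values at the two ends of every controlled link. That mode cannot be excited, as in the Hautus test [15]. Otherwise the cost is as follows.

**Theorem 3.** *Suppose that $\|H\|<1$, which holds for all large $\tau$ if $\|\Theta\|<1$. For $x$ of zero mean, let $\Sigma(r)$ be the minimum dissipation for reaching $P_i(\tau)=\pi_i(1+rx_i)$. As $r\to0$,*
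$$\max\Big\{\frac{\langle x,\Gamma^{-1}x\rangle}{\tau},\ \big\langle x,\Theta(1-\Theta)^{-1}x\big\rangle\Big\}-o(1)\ \le\ \frac{\Sigma(r)}{r^2}\ \le\ \big\langle x,H(1-H)^{-1}x\big\rangle+o(1).\tag{4}$$

As $\tau\to\infty$ the two sides meet at the floor $\langle x,\Theta(1-\Theta)^{-1}x\rangle$. Once $\|H\|\le1/2$, the cost is within a factor of two of $\langle x,Hx\rangle$. This is the Kirchhoff cost of Ref. [7] plus a term that does not depend on $\tau$. For a prescribed small change and long times, the best of the sets $F$ with $\|\Theta\|<1$ is the one with the lowest floor. The proof adapts the storage-function method of linear control theory [16].

***The key reactions.*** The floor in the worst direction is $\|\Theta\|/(1-\|\Theta\|)$, and $\|\Theta\|$ can be read from the graph. For thresholds $\alpha,\beta>0$, form two partitions of the states:

- *Groups* are the connected components of all links, controlled or passive, with $C_\ell>\beta$.
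- *Clusters* are the connected components of the passive links with $C_\ell\ge\alpha$.

Call $(\alpha,\beta)$ *blocked* if, for some $j$, there are $j$ groups that together meet fewer than $j$ clusters. By Hall's theorem, this means that the groups cannot be matched to distinct clusters that they meet.

**Theorem 4.** *For $\pi$ outside a finite union of algebraic hypersurfaces,*
$$\|\Theta\|\asymp\sup\big\{\sqrt{\alpha/\beta}:\ (\alpha,\beta)\text{ is blocked}\big\},\tag{5}$$
*where an empty supremum is zero. The constants depend only on $\pi$, and not on the links, their capacities or $F$. The lower bound on $\|\Theta\|$ holds for every $\pi>0$.*

Matchings also decide structural controllability [17], which asks only whether targets can be reached. Equation (5) gives the size of the cost. In particular, a small worst-case floor requires control of the *fastest* reaction. If that link is passive, the pair with $\alpha=\beta$ equal to its capacity is blocked.

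***A 3-state network.*** Take the triangle of Ref. [7], with generic $\pi$, capacities $C_1>C_2>C_3$, and one controlled link. Controlling either of the slower links leaves $\|\Theta\|$ of order one.

If the fastest link is controlled, the blocked pairs are those with $\alpha\le C_2,\ \beta\ge C_1$ and those with $\alpha\le C_3,\ \beta\ge C_2$. By Theorems 3 and 4, the worst-case cost per squared amplitude of a small change is of order
$$\frac1{C_2\tau}+\sqrt{\frac{C_2}{C_1}}+\sqrt{\frac{C_3}{C_2}}$$
whenever this sum is small. Optimizing the two passive capacities gives $(C_1\tau)^{-1/3}$, in agreement with Eq. (3).

***Discussion.*** Time can replace missing controls, at an exchange rate fixed by Eq. (3). Each further target per controlled reaction needs two more powers of $1/\Sigma$ in the duration. The networks that achieve this trade have widely separated passive rates and are driven through their fastest reactions.

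These results have several limits. We count reactions, so a concentration that enters many reactions counts many times. We do not include the cost of holding a target after time $\tau$, or the cost of the controller. Including either can only raise the cost. We do not claim that the prefactor in Eq. (2) is optimal, and that bound does not constrain budgets of many $k_BT$. Theorems 3 and 4 concern small changes from equilibrium. They evaluate any proposed set of reactions, but do not give an efficient search over all such sets.

---

# Supplementary Materials

## I. Proof of the odd-root bound

### A. Two consequences of low dissipation

On each link,
$$\sigma_\ell\ge4(\sqrt{a_\ell}-\sqrt{b_\ell})^2,\qquad (\sqrt{a_\ell}+\sqrt{b_\ell})^2\le(k_{ij}+k_{ji})(P_i+P_j).$$
Hence $2|J_\ell|\le\sqrt{C_\ell(P_i+P_j)\sigma_\ell}$ for $\ell\in F$. By Cauchy–Schwarz,
$$\|\mathsf DJ_F\|_1\le\sqrt{C\sigma}.\tag{S1}$$

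For a nonnegative vector $Q$, let $\sigma_0(Q)$ be the entropy production rate of the passive links evaluated at $Q$. This function is convex and homogeneous of degree one. Put
$$R_t=(1-t\mathsf K)^{-1}=\int_0^\infty e^{-v}e^{vt\mathsf K}\,dv.$$

**Lemma 1.** *Both $\|e^{t\mathsf K}Q-Q\|_1$ and $\|R_tQ-Q\|_1$ are at most $\sqrt{t\,\|Q\|_1\,\sigma_0(Q)/2}$.*

*Proof.* We use the argument of Donsker and Varadhan [18]. By homogeneity, assume $\|Q\|_1=1$. For a positive function $h$, let $h(v)=e^{v\mathsf K^{\mathsf T}}h$. Summing over passive links,
$$-\frac d{dv}\sum_iQ_i\ln h_i(v)=\sum_\ell\Big[a_\ell\Big(1-\frac{h_j(v)}{h_i(v)}\Big)+b_\ell\Big(1-\frac{h_i(v)}{h_j(v)}\Big)\Big]\le\sum_\ell(\sqrt{a_\ell}-\sqrt{b_\ell})^2\le\frac{\sigma_0(Q)}4 .$$
Integrate over $[0,t]$ and apply Jensen's inequality:
$$\sum_iQ_i\ln h_i-\ln\sum_ih_i\,(e^{t\mathsf K}Q)_i\le t\,\sigma_0(Q)/4.$$
The supremum of the left side over $h$ is the relative entropy $D(Q\|e^{t\mathsf K}Q)$. Pinsker's inequality gives the first bound. Averaging it over an exponential time of mean $t$ gives the second. ∎

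### B. Cheap targets lie near a space of low dimension

Resolvents at geometrically spaced times are a standard tool for low-rank approximation in linear control [19]. Here the entropy production controls the error, in place of spectral information.

**Lemma 2.** *Let $n\ge1$ and $\rho=\max\{2,(C\tau)^{1/(2n-1)}\}$. There is an affine space $\mathcal A$ of dimension at most $m(n-1)$, independent of the protocol, such that every protocol starting from $\mu$ satisfies*
$$\operatorname{dist}_{\ell^1}\big(P(\tau),\mathcal A\big)\le\sqrt{13\,n\rho\,\Sigma}.$$

*Proof.* Write $p(u)=P(\tau-u)$, so that $u$ is the time remaining. Duhamel's formula and Eq. (S1) give
$$\|p(0)-e^{u\mathsf K}p(u)\|_1\le\sqrt{Cu\Sigma}.\tag{S2}$$
For $n=1$, take $u=\tau$ and $\mathcal A=\{e^{\tau\mathsf K}\mu\}$. Now let $n\ge2$ and define
$$s_k=\tau\rho^{-2(n-1-k)}\quad(0\le k\le n-1),\qquad t_k=\rho\,s_{k-1}=s_k/\rho\quad(1\le k\le n-1).$$
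Then $Cs_0\le\rho$. Let $U_k$ be uniform on $[s_k/2,s_k]$ for $k\le n-2$, and let $U_{n-1}=\tau$. Put $\bar p_k=\mathbb E\,p(U_k)$, so that $\bar p_{n-1}=\mu$.

*The shortest scale.* By Eq. (S2) and Lemma 1,
$$\|p(0)-p(u)\|_1\le\sqrt{u\,\sigma_0(p(u))/2}+\sqrt{Cu\Sigma}.$$
Averaging over $u=U_0$ and using $\rho\ge2$,
$$\|p(0)-\bar p_0\|_1\le\sqrt\Sigma+\sqrt{\rho\Sigma}\le1.71\sqrt{\rho\Sigma}.\tag{S3}$$

*From one scale to the next.* For $1\le k\le n-1$, let
$$\Sigma_k=\int_{s_{k-1}/2}^{s_k}\sigma_0(p(u))\,du.$$
Each $u$ lies in at most two of these intervals, so $\sum_k\Sigma_k\le2\Sigma$.

Let $w_k(u)=\Pr(U_{k-1}<u<U_k)$, which lies in $[0,1]$ and vanishes outside $[s_{k-1}/2,s_k]$. Integrating Eq. (1) against $w_k$ gives
$$\bar p_{k-1}-\bar p_k=\mathsf KQ_k+\mathsf Dc_k,\qquad Q_k=\int w_k(u)\,p(u)\,du,$$
for some $c_k\in\mathbb R^m$. We have $\|Q_k\|_1\le s_k$ and, by convexity and homogeneity, $\sigma_0(Q_k)\le\Sigma_k$.

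With $R=R_{t_k}$, the identity $R\mathsf K=(R-1)/t_k$ yields
$$\bar p_{k-1}-\bar p_k=R\mathsf Dc_k+(1-R)\bar p_{k-1}+\frac{(R-1)Q_k}{t_k}-(1-R)\bar p_k.\tag{S4}$$
Convexity gives $\sigma_0(\bar p_{k-1})\le2\Sigma_k/s_{k-1}$. For $k\le n-2$ it also gives $\sigma_0(\bar p_k)\le2\Sigma_k/s_k$. By Lemma 1, the last three terms of Eq. (S4) therefore have norms at most
$$\sqrt{\rho\Sigma_k},\qquad\sqrt{\rho\Sigma_k/2},\qquad\sqrt{\Sigma_k/\rho}.$$
Their sum is at most $2.21\sqrt{\rho\Sigma_k}$. For $k=n-1$ we do not estimate the last term. It equals $-(1-R)\mu$, which is independent of the protocol.

*Summation.* Define
$$\mathcal A=R_{t_{n-1}}\mu+\sum_{k=1}^{n-1}R_{t_k}\mathsf D\,\mathbb R^m.$$
Summing Eq. (S4) over $k$ and using Eq. (S3), the distance from $p(0)$ to $\mathcal A$ is at most
$$\Big(1.71+2.21\sqrt{2(n-1)}\Big)\sqrt{\rho\Sigma}\ \le\ \sqrt{(1.71^2+2\cdot2.21^2)\,n\rho\Sigma}\ \le\ \sqrt{13\,n\rho\Sigma}.\qquad∎$$

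### C. Proof of Theorem 1

For $n=\lceil(M-1)/m\rceil$ we have $m(n-1)\le M-2$. Choose $\tilde\nu^y\in\mathcal A$ within $\sqrt{13n\rho\Sigma}$ of $\nu^y$. These $M$ points are affinely dependent, so $\sum_yc_y\tilde\nu^y=0$ for some $c$ with $\sum_yc_y=0$ and $\sum_y|c_y|=1$. Then
$$\Delta\le\Big\|\sum_yc_y(\nu^y-\tilde\nu^y)\Big\|_1\le\sqrt{13\,n\rho\Sigma}.\qquad∎$$

## II. Proof of attainability

Let $\eta=(C\tau)^{-1/(2n-1)}$ be small. All constants in this section depend only on $m$, $n$ and $p$. We drive a distribution $\mu$ to a distribution $\nu$, both with entries at least $p$.

### A. The network and the protocol

The states are a root $0$ and pairs $(a,k)$ with $1\le a\le m$ and $1\le k\le n$. A controlled link of capacity $C/m$ joins the root to each port $(a,1)$. Put
$$w_k=(8/p)^{k-1},\qquad T_k=T\eta^{2(n-k)},\qquad\lambda_k=\frac1{\eta T_k},$$
where $T\in[\tau/2,\tau]$ is fixed by $T_n+2\sum_{k<n}T_k=\tau$.

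For $k\ge2$, a passive link has rate $\lambda_kw_k$ from $(a,1)$ to $(a,k)$ and rate $\lambda_k$ back. Since $CT_1\ge1/(2\eta)$, all passive rates are $O(\eta^2C)$.

Consider one arm $a$, and write $z_k=P_{(a,k)}/w_k$. The leaves obey
$$\dot z_k=\lambda_k(z_1-z_k),\qquad k\ge2.$$
Let $\alpha_k=\mu_{(a,k)}/w_k$, and let $\beta_1,\dots,\beta_n$ be parameters. Prescribe $z_1$ to pass linearly through the values
$$\alpha_1,\ \dots,\ \alpha_n,\ \beta_n,\ \dots,\ \beta_1$$
in stages of durations $T_1,\dots,T_{n-1},T_n,T_{n-1},\dots,T_1$. This determines the leaves and the controlled current $J=\sum_kw_k\dot z_k$ into the arm. The root holds the remaining probability.

### B. Exact arrival

Assume first that all $\alpha_k$ and $\beta_k$ are $O(1)$, of either sign. Then all $z_k$ are $O(1)$. Fix $k\ge2$ and put $d=z_1-z_k$. Let $I_k$ be the union of the stages of duration at least $T_k$. On this interval $z_1$ starts at $\alpha_k$ and ends at $\beta_k$.

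The time outside $I_k$ is $O(T_{k-1})=O(\eta/\lambda_k)$. During that time $z_k$ changes by $O(\eta)$, and $\lambda_k\int d^2\,dt=O(\eta)$.

On $I_k$ we have $\dot d=\dot z_1-\lambda_kd$ with $\dot z_1=O(\eta\lambda_k)$, and $d$ starts at $O(\eta)$. Hence $d=O(\eta)$ throughout $I_k$. Moreover,
$$\frac{d}{dt}(d^2)\le\frac{\dot z_1^2}{\lambda_k}-\lambda_kd^2,\qquad\int_{I_k}\dot z_1^2\,dt=O(1/T_k).$$
Together these estimates give
$$z_k(\tau)=\beta_k+O(\eta),\qquad\lambda_k\int_0^\tau(z_1-z_k)^2\,dt=O(\eta).\tag{S5}$$

The map $(\alpha,\beta)\mapsto z(\tau)$ is linear, and by Eq. (S5) it is within $O(\eta)$ of $(\alpha,\beta)\mapsto\beta$. We can therefore choose $\beta_k=\nu_{(a,k)}/w_k+O(\eta)$ so that the final distribution is exactly $\nu$.

### C. Positivity and cost

Every $z_k$ stays between the smallest and largest of the $\alpha$'s and $\beta$'s, so it is bounded below by a positive constant.

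Up to $O(\eta)$, each arm interpolates linearly between configurations of the following form: $z_j=\alpha_k$ for $j\le k$ and $z_j=\alpha_j$ for $j>k$, or the same with $\beta$. Since $\sum_{j<k}w_j\le pw_k/4$, such a configuration holds at most $1+p/4$ times the initial or final mass of its arm, up to $O(\eta)$. Thus
$$P_0\ge1-(1+p/4)(1-p)-O(\eta)\ge p/2.$$

Any small current $J$ from $i$ to $j$ on a controlled link is realized by the rates
$$k_{ij}=\frac{C_\ell P_j+J}{P_i+P_j},\qquad k_{ji}=\frac{C_\ell P_i-J}{P_i+P_j}.\tag{S6}$$
Here $J=O(1/T_1)=O(\eta C)$, so both rates are positive and both one-way fluxes are of order $C$. Therefore $\sigma_\ell=O(J^2/C)$.

By Eq. (S5), $\int J^2dt=O(1/T_1)$, so each controlled link dissipates $O(1/(CT_1))=O(\eta)$. A passive link has
$$\sigma_\ell=\lambda_kw_k(z_1-z_k)\ln(z_1/z_k)=O\big(\lambda_k(z_1-z_k)^2\big),$$
and it dissipates $O(\eta)$ by Eq. (S5). This proves Theorem 2. ∎

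## III. Small changes of a given network

### A. The operator $\Theta$

If $\Theta f=\theta f$, then $\theta^2\langle f,\Gamma f\rangle=\langle f,\Gamma_0f\rangle$, so $\theta\le1$. When $\theta=1$, this gives $\Gamma_Ff=0$, and then $\Gamma_0f=\Theta\Gamma f=\Theta\Gamma_0f$. The eigenspace for $\theta=1$ is thus invariant under $\Gamma_0$. If it is nonzero, it contains a passive mode with $\Gamma_Ff=0$, whose amplitude stays zero under every protocol.

Let $e_k$ be an orthonormal eigenbasis of $\Gamma^{1/2}\Gamma_0\Gamma^{1/2}$, with eigenvalues $\omega_k^2$ and $\omega_k\ge0$. The vectors $f_k=\Gamma^{-1/2}e_k$ and $v_k=\Gamma^{1/2}e_k$ form dual bases. Writing $f\otimes f$ for the operator $f\langle f,\cdot\rangle$,
$$\Gamma^{-1}=\sum_kf_k\otimes f_k,\qquad\Theta=\sum_k\omega_k\,f_k\otimes f_k,\qquad\Gamma_0=\sum_k\omega_k^2\,f_k\otimes f_k.\tag{S7}$$

### B. Reduction to a quadratic cost

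With $y=P/\pi-1$, Eq. (1) is exactly
$$\langle f,\dot y\rangle=-\langle f,\Gamma_0y\rangle+\sum_{\ell\in F}J_\ell(f_j-f_i)\quad\text{for all }f.\tag{S8}$$
Define the quadratic rate
$$\hat\sigma=\langle y,\Gamma_0y\rangle+\sum_{\ell\in F}J_\ell^2/g_\ell.$$
Any smooth solution of Eq. (S8), multiplied by a small $r$, is realized by the rates (S6). Its dissipation is $r^2\int\hat\sigma\,dt+O(r^3)$.

Conversely, take protocols with $\Sigma=O(r^2)$, at fixed $\tau$. Applying Eq. (S1) to all links shows that $y=O(r)$ uniformly in time. The passive rate is therefore $(1+O(r))\langle y,\Gamma_0y\rangle$.

On a controlled link put $\phi=|\ln(a_\ell/b_\ell)|$ and $G=C_\ell P_iP_j/(P_i+P_j)$. The capacity constraint gives $G\ge\min(a_\ell,b_\ell)$, so $|J_\ell|\le G(e^\phi-1)$. Since $\sigma_\ell=|J_\ell|\phi$, the current $J'_\ell=e^{-\phi/2}J_\ell$ satisfies
$$J_\ell'^{\,2}/G\le\sigma_\ell,\qquad|J_\ell-J'_\ell|\le\sigma_\ell/2.$$
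The solution of Eq. (S8) driven by $J'$ thus differs from $y$ by $O(r^2)$, and its quadratic cost is at most $\Sigma+O(r^3)$. The bounds in Eq. (4) are continuous in $x$. It therefore suffices to prove them for $\int\hat\sigma\,dt$, with $y(0)=0$ and $y(\tau)=x$.

### C. Lower bounds

Cauchy–Schwarz in Eq. (S8) gives $\langle f,\dot y\rangle^2\le\langle f,\Gamma f\rangle\hat\sigma$ for all $f$. Hence $\langle\dot y,\Gamma^{-1}\dot y\rangle\le\hat\sigma$, and
$$\int_0^\tau\hat\sigma\,dt\ge\langle x,\Gamma^{-1}x\rangle/\tau.$$

Next let $X=\Theta(1-\Theta)^{-1}$. From $\Theta\Gamma\Theta=\Gamma_0$,
$$X\Gamma_FX=(1+X)\Gamma_0(1+X)-X\Gamma_0X=\Gamma_0+X\Gamma_0+\Gamma_0X.$$
Taking $f=Xy$ in Eq. (S8),
$$\frac d{dt}\langle y,Xy\rangle\le-2\langle Xy,\Gamma_0y\rangle+\langle Xy,\Gamma_FXy\rangle+\sum_{\ell\in F}\frac{J_\ell^2}{g_\ell}=\hat\sigma.$$
Integration gives the second lower bound.

### D. Upper bound

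Use the currents $J_\ell=g_\ell(V_j-V_i)$, where
$$\dot y=-\Gamma_0y+\Gamma_FV,\qquad\dot V=\Gamma_0(y+V),\qquad y(0)=0.$$
Then $\frac d{dt}\langle y,V\rangle=\hat\sigma$, so the cost is $q=\langle y(\tau),V(\tau)\rangle$.

Put $\xi=y+V$ and expand $\xi=\sum_k\xi_kv_k$ and $V=\sum_kV_kf_k$. The equations become $\dot\xi_k=V_k$ and $\dot V_k=\omega_k^2\xi_k$. Let
$$E_k=\int_0^\tau(V_k^2+\omega_k^2\xi_k^2)\,dt.$$
For every $t$ we have $V_k(\tau)^2\le V_k(t)^2+\omega_kE_k$. Averaging over $t$ gives $V_k(\tau)^2\le(1/\tau+\omega_k)E_k$. By Eq. (S7),
$$\langle\xi(\tau),V(\tau)\rangle=\|V(0)\|^2+\sum_kE_k\ge\langle V(\tau),H^{-1}V(\tau)\rangle.$$
Hence $q\ge\langle V(\tau),WV(\tau)\rangle$, where $W=H^{-1}-1$ is positive definite.

If $y(\tau)=0$, then $V(\tau)=0$ and the whole solution vanishes. The linear map $V(0)\mapsto y(\tau)$ is therefore bijective, and we can arrange $y(\tau)=x$. Then
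$$q^2=\langle x,V(\tau)\rangle^2\le\langle x,W^{-1}x\rangle\,q.$$
Since $W^{-1}=H(1-H)^{-1}$, this proves Theorem 3. ∎

## IV. The matching condition

### A. A variational estimate

Let $\|f\|_-^2=\sup_h\,[\,2\langle f,h\rangle-\langle h,\Gamma_0h\rangle\,]$, which may be infinite. Define
$$\Phi=\sup_{f\ne0}\frac{\|f\|^2}{\langle f,\Gamma f\rangle^{1/2}\,\|f\|_-},$$
where $f$ has zero mean. We claim that
$$\Phi\le\|\Theta\|\le N\Phi.\tag{S9}$$
For $f=\sum_kc_kf_k$ we have $\langle f,\Gamma f\rangle=\sum_kc_k^2$ and $\|f\|_-^2=\sum_kc_k^2/\omega_k^2$. If the latter is finite, Cauchy–Schwarz gives
$$\|f\|^4=\Big(\sum_kc_k\langle f_k,f\rangle\Big)^2\le\langle f,\Theta f\rangle\sum_k\frac{c_k^2}{\omega_k}\le\|\Theta\|\,\|f\|^2\,\langle f,\Gamma f\rangle^{1/2}\|f\|_-.$$
This is the first inequality. For the second,
$$\|\Theta\|\le\operatorname{tr}\Theta=\sum_k\omega_k\|f_k\|^2\le N\Phi.$$

### B. Proof of Theorem 4

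Constants $c$ now depend only on $\pi$. Note that $g_\ell\asymp C_\ell$. For given groups and clusters, consider the matrix with entries $\pi(\text{group}\cap\text{cluster})$, whose rows are indexed by groups.

If the pair is blocked, the rows are linearly dependent. If it is not, a matching selects a maximal minor that is a nonzero homogeneous polynomial in $\pi$, because distinct entries involve disjoint sets of states. There are finitely many pairs of partitions, and we exclude the zeros of these polynomials. For every remaining $\pi$, all unblocked matrices have full row rank, with least singular value at least $1/c$.

*Lower bound.* If $(\alpha,\beta)$ is blocked, there is an $f$ with $\|f\|=1$ that is constant on each group and has zero mean on each cluster. Only links with $C_\ell\le\beta$ join different groups, so $\langle f,\Gamma f\rangle\le c\beta$.

Any $h$ varies by at most $c\sqrt{\langle h,\Gamma_0h\rangle/\alpha}$ within a cluster. The same quantity, with a new $c$, bounds $|\langle f,h\rangle|$. Hence $\|f\|_-^2\le c/\alpha$, and $\Phi\ge\sqrt{\alpha/\beta}/c$. This step holds for every $\pi>0$.

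*Upper bound.* Take $f$ of zero mean with $\|f\|=1$ and $\|f\|_-<\infty$. For a large constant $L$, set
$$\beta=L\langle f,\Gamma f\rangle,\qquad\alpha=\frac1{L\|f\|_-^2}.$$
Across each link with $C_\ell>\beta$, the function $f$ changes by at most $c/\sqrt L$. So $f$ is within $c/\sqrt L$ of a function $f'$ that is constant on groups.

Every passive link leaving a cluster $S$ has $C_\ell<\alpha$. Therefore
$$|\langle f,\mathbf 1_S\rangle|\le c\sqrt\alpha\,\|f\|_-=c/\sqrt L.$$
Thus $f'$ has norm close to one, while all its $\pi$-weighted sums over clusters are $O(L^{-1/2})$. For $L$ large enough, depending only on $\pi$, this contradicts the singular value bound unless $(\alpha,\beta)$ is blocked.

Since
$$\frac{1}{\langle f,\Gamma f\rangle^{1/2}\|f\|_-}=L\sqrt{\alpha/\beta},$$
the quantity $\Phi$ is at most $L$ times the supremum in Eq. (5). Equation (S9) completes the proof. ∎

## References

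1. P. Salamon and R. S. Berry, Phys. Rev. Lett. **51**, 1127 (1983).
2. D. A. Sivak and G. E. Crooks, Phys. Rev. Lett. **108**, 190602 (2012).
3. E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, Phys. Rev. Lett. **106**, 250601 (2011).
4. N. Shiraishi, K. Funo and K. Saito, Phys. Rev. Lett. **121**, 070601 (2018).
5. T. Van Vu and K. Saito, Phys. Rev. X **13**, 011013 (2023).
6. B. Remlein and U. Seifert, Phys. Rev. E **103**, L050105 (2021); J. van der Meer and A. Dechant, arXiv:2602.18321.
7. Y. Zhang, Q. Ouyang and Y. Tu, *Geometry of optimal control in chemical reaction networks*, arXiv:2407.05620.
8. J. R. Sawchuk and D. A. Sivak, arXiv:2601.01273 and arXiv:2611.33443.
9. E. Ilker et al., Phys. Rev. X **12**, 021048 (2022).
10. A. Kolchinsky and D. H. Wolpert, Phys. Rev. X **11**, 041024 (2021).
11. P. E. Harunari, S. Dal Cengio, V. Lecomte and M. Polettini, Phys. Rev. Lett. **133**, 047401 (2024); R. Bebon and T. Speck, arXiv:2602.20321.
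12. F. Pasqualetti, S. Zampieri and F. Bullo, IEEE Trans. Control Netw. Syst. **1**, 40 (2014).
13. S. J. Bryant and B. B. Machta, Proc. Natl. Acad. Sci. USA **117**, 3478 (2020).
14. M. K. Benna and S. Fusi, Nat. Neurosci. **19**, 1697 (2016).
15. M. L. J. Hautus, Indag. Math. **31**, 443 (1969).
16. J. C. Willems, Arch. Ration. Mech. Anal. **45**, 352 (1972).
17. C.-T. Lin, IEEE Trans. Autom. Control **19**, 201 (1974); Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Nature **473**, 167 (2011).
18. M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975).
19. T. Penzl, Syst. Control Lett. **40**, 139 (2000).
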